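\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{mydef}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Pto}{\xrightarrow{P}}
\newcommand{\Dto}{\xrightarrow{D}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}

\title{Replicable Bandits under Incremental Recruitment:\\
A Sharp $n^{1/4}$ Threshold for Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Digital health trials often assign treatment with a bandit algorithm that pools data across participants. Zhang, Closser, Trella and Murphy proved that least squares estimators are consistent and asymptotically normal after such a trial when the algorithm is replicable and all $n$ participants enter together. They conjectured that their ideas extend to incremental recruitment. We extend both theorems to arbitrary recruitment calendars, allowing overlapping participants and a policy update after every decision. Consistency needs no rate of replicability. For smooth algorithms, asymptotic normality holds if the policies of two replications differ by $o_P(n^{-1/4})$, and it can fail for Boltzmann sampling if they differ by $O_P(n^{-1/4})$. The estimator may converge more slowly than $n^{-1/2}$. We give a consistent variance estimator, a check of the replicability condition that uses a single trial, and the sharp exponent for the amount of data to collect before learning starts.
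\end{abstract}

\section{Introduction}

Bandit algorithms in digital health treat each participant many times and learn from everyone's data. A quantity such as the mean reward then depends on the algorithm, and the participants' trajectories are dependent. Zhang, Closser, Trella and Murphy \cite{ZCTM} call an algorithm \emph{replicable} if independent runs of the trial learn nearly the same policies. For replicable algorithms they prove that least squares estimators are consistent (their Theorem 5.1). When the policy is a differentiable function of a root-$n$, asymptotically linear statistic, they prove asymptotic normality (their Theorem 5.2).

Both theorems assume that everyone is recruited at once. Section 2.1 of \cite{ZCTM} notes that trials usually recruit over time, and conjectures that the main ideas carry over. The two designs differ in an important way. With simultaneous recruitment there are boundedly many updates, each based on $n$ people. With incremental recruitment the first policies come from a small group, and their errors pass through a growing number of updates, each of which can amplify them.

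We prove a precise form of the conjecture and show where it stops being true.
\begin{itemize}
\item \textbf{Consistency} holds for every calendar under replicability alone (Theorem \ref{thm:cons}).
\item \textbf{Asymptotic normality} holds for smooth pooling algorithms and every calendar if the fourth powers of the policy differences between two runs have a vanishing sum (Theorem \ref{thm:normal}, the main result). This includes the simultaneous design of \cite{ZCTM}. The condition cannot be weakened to a bounded sum, or to any higher power (Proposition \ref{prop:example}).
\item \textbf{One trial suffices} both to estimate the variance and to check the condition (Theorem \ref{thm:var}).
\item \textbf{The condition can be met by design.} If the feedback has gain $\lambda>3/4$, it is enough to start learning after $m\gg n^{(4\lambda-3)/(4\lambda-2)}$ decisions, and this exponent is sharp. If $\lambda<3/4$, any $m\to\infty$ is enough (Theorem \ref{thm:gain}).
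\end{itemize}

\subsection{Relationship to existing literature}

The closest works are \cite{ZCTM} and Zhang, Janson and Murphy \cite{ZJM}. The latter introduced the adaptive sandwich variance and the likelihood-ratio weighted martingales on which our proofs build. Ganesaraman and Kosorok \cite{GK} prove normality for pooled V-learning with one cohort, a fixed number of batches and a correct value model.

Other recent work allows many updates. Zhang and van der Laan \cite{ZvdL} study longitudinal trials in which a participant's policies are fixed at entry from completed earlier trajectories. Guo and Xu \cite{GX} study misspecified contextual bandits with one decision per unit. In both papers the estimand does not depend on the algorithm. Praharaj et al.\ \cite{PCKZ} do target the mean reward of the algorithm, and allow nonsmooth algorithms, in a multi-armed bandit with i.i.d.\ rewards. To our knowledge, no earlier normality result combines algorithm-dependent estimands, overlapping longitudinal participants and a growing number of updates.

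Several of our ingredients have precedents. Smooth allocation rules with one decision per patient are studied in \cite{ZHCC}. The loss of the root-$n$ rate when feedback exceeds $1/2$ is classical in stochastic approximation; see \cite{LXZ}. Dean \cite{Dean} obtains Gaussian fluctuations for P\'olya urns with a growing initial composition, which plays the role of our $m$. Those urns have linear feedback, whereas our threshold at $3/4$ comes from quadratic terms. The rate $n^{-1/4}$ is a familiar sufficient rate for nuisance estimates \cite{Newey}, also in batch adaptive experiments \cite{LO}. The difficulty here is that the quadratic errors are themselves fed back and amplified. Finally, our variance formula is an adjoint recursion built from the score identity behind policy gradients \cite{Williams}.

\section{Problem Setting}

\subsection{Observed data and bandit algorithm}

There are $n$ individuals, each with $T$ decision times, and a finite action set $\mathcal A$. The collection $O_i$ contains individual $i$'s potential contexts $X_{i,t}(a_{1:t-1})$ and potential outcomes $Y_{i,t}(a_{1:t})$. The $O_i$ are i.i.d.\ with law $P$. There is no Markov, stationarity or outcome model assumption. We write $H_{i,t}$ for the first $t$ observed triples $(X,A,Y)$ of individual $i$, and $H_i=H_{i,T}$.

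A \emph{calendar} is a deterministic ordering $k\mapsto(i_k,t_k)$ of all $N=nT$ decisions that respects the order within each individual. Its inverse is $k(i,t)$. We write $k\in i$ when $i_k=i$, and $(X_k,A_k,Y_k)$ for the $k$th triple. The algorithm forms a policy $\hat\pi_k$ from the first $k-1$ triples and draws $A_k$ from $\hat\pi_k(X_k,\cdot)$ with fresh randomness. Simultaneous decisions are listed in any order. Simultaneous recruitment, cohorts and rolling entry are all covered.

A \emph{pooling algorithm} has the form
\begin{equation}\label{eq:alg}
\hat\pi_k=\Pi_k(\cdot\,;\hat\beta_k),\qquad
\hat\beta_k=\sum_{j<k}w_{kj}\psi_j,\qquad
\psi_j=\psi^{(t_j)}(H_{i_j,t_j})\in\mathbb R^d ,
\end{equation}
with known maps $\Pi_k,\psi^{(t)}$ and deterministic weights $w_{kj}$. We put $w_{kj}=0$ for $j\ge k$. Typically $\hat\beta_k$ is the average of the sufficient statistics available at the latest update.

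The law $P$, the calendar and the algorithm may all change with $n$. The quantities $T$, $d$, $\mathcal A$ and the constants in our assumptions do not, and $c,C>0$ denote constants depending only on these. Our limit theorems hold along every such sequence, so they are uniform over any class on which their hypotheses are uniform. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum over $(x,a)$, which we take to be measurable. For a function $h$ of a history, $\|h\|_p$ is the $L^p(P)$ norm of $\max_{a_{1:T}}|h(H_i(a_{1:T}))|$.

\subsection{Post-trial analyses}

As in \cite{ZCTM}, we regress a scalar outcome $\mathcal Y_{i,t}$ on features $\phi_{i,t}=\phi(X_{i,t},A_{i,t},H_{i,t-1})$. The choice $\phi=1$ gives the mean outcome. Put $G(H_i)=\sum_t\phi_{i,t}\phi_{i,t}^\top$ and $y(H_i)=\sum_t\phi_{i,t}\mathcal Y_{i,t}$.

The \emph{population-deployed policies} of \eqref{eq:alg} are obtained by replacing each summary by its population value:
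\begin{equation}\label{eq:pop}
\beta_k^*=\sum_{j<k}w_{kj}\E^*\psi_j,\qquad \pi_k^*=\Pi_k(\cdot\,;\beta_k^*).
\end{equation}
Here $\E^*$ refers to the trial run with the deterministic policies $\pi_1^*,\pi_2^*,\dots$, so the definition is recursive in $k$. Under $\E^*$ the histories are independent, though in general not identically distributed. With $\hat G=n^{-1}\sum_iG(H_i)$ and $\bar G=n^{-1}\sum_i\E^*G(H_i)$, the estimator and the estimand are
\[
\hat\theta=\hat G^{-1}\frac1n\sum_iy(H_i),\qquad
\theta^*=\bar G^{-1}\frac1n\sum_i\E^*y(H_i).
\]
The estimand depends on the calendar, because early and late entrants receive different policies.

\section{An Example of Non-Normality}\label{sec:example}

We first show that changing only the calendar can destroy asymptotic normality.

\paragraph{Data generating environment.} Let $T=2$ and $\mathcal A=\{-1,1\}$, with no contexts. The rewards are
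\[
Y_{i,1}=\epsilon_{i,1},\qquad Y_{i,2}=A_{i,1}A_{i,2}+\epsilon_{i,2},
\]
where the $\epsilon_{i,t}$ are independent fair signs. A participant thus benefits from receiving the same treatment twice. Let $\hat\theta$ be the average of all $2n$ rewards.

\paragraph{Boltzmann sampling.} Let $D$ be the pooled mean reward of action $1$ minus that of action $-1$, with $D=0$ if an action is unseen. The algorithm chooses action $1$ with probability
\[
\pi_{\min}+\frac{1-2\pi_{\min}}{1+e^{-\varsigma D}},\qquad 0<\pi_{\min}<\tfrac12,\quad \varsigma>0 .
\]
Put $\lambda=(1-2\pi_{\min})\varsigma/2$. The population-deployed policies are fair coins, and $\theta^*=0$. With simultaneous recruitment, Theorem 5.2 of \cite{ZCTM} applies for every $\lambda$.

Now let individuals enter one after another. The first $\mu$ are randomized by fair coins, which uses $m=2\mu$ decisions. From then on $D$ is recomputed before each new individual.

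\begin{prop}[Non-normality under a replicable algorithm]\label{prop:example}
Let $\lambda>3/4$ and $(n/\mu)^{2\lambda-1}/\sqrt n\to\kappa\in(0,\infty)$, so that $m$ has order $n^{(4\lambda-3)/(4\lambda-2)}$. Then, with independent standard normal $Z_1,Z_2$,
\[
2\sqrt n\,\hat\theta\Dto\sqrt3\,Z_1+\frac{6\kappa\lambda^3}{(2\lambda-1)^2}\,Z_2^2 .
\]
If $\tilde\pi_k$ are the policies of an independent replication, then $\sum_k\|\hat\pi_k-\tilde\pi_k\|_\infty^p$ is $O_P(1)$ for $p=4$ and $o_P(1)$ for every $p>4$. If $\lambda\ge1$, also $\max_k\|\hat\pi_k-\tilde\pi_k\|_\infty=O_P(n^{-1/4})$.
\end{prop}

The limit is skewed, so no other deterministic centering and scaling gives a standard normal limit. The cause is that the mean reward is quadratic in the policy error, and errors of size $n^{-1/4}$ persist through the trial. See Appendix \ref{app:example} for the proof.

\section{Replicable Bandits under Incremental Recruitment}\label{sec:rep}

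\subsection{Definition}

\begin{mydef}[Replicability]
Let $\hat\pi_k$ and $\tilde\pi_k$ come from independent runs with the same calendar. The algorithm is \emph{replicable on average} if $N^{-1}\sum_k\|\hat\pi_k-\tilde\pi_k\|_\infty\Pto0$. It is \emph{$\ell^4$-replicable} if
\[
\sum_{k=1}^N\|\hat\pi_k-\tilde\pi_k\|_\infty^4\Pto0 .
\]
\end{mydef}

With simultaneous recruitment these are, in the terms of \cite{ZCTM}, replicability and replicability at rate $n^{1/4}$. In general $\max_k\|\hat\pi_k-\tilde\pi_k\|_\infty=o_P(n^{-1/4})$ implies $\ell^4$-replicability, but the definition also allows much noisier early policies.

\subsection{Smooth pooling algorithms}

Our first assumption says that no single observation has much weight. One can think of $m$ as the number of decisions made before learning starts.

\begin{assumption}[Pooling]\label{as:pool}
For integers $m\le N$ with $m\to\infty$, and $q_k=1/\max(k,m)$, we have $|w_{kj}|\le Cq_k$ and $\|\psi^{(t)}\|_4\le C$.
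\end{assumption}

\begin{assumption}[Smooth policies]\label{as:smooth}
The algorithm has the form \eqref{eq:alg}, with $\Pi_k\ge\pi_{\min}>0$. On the ball of radius $c$ about $\beta_k^*$, each $\Pi_k(x,a;\cdot)$ has first and second derivatives bounded by $C$.
\end{assumption}

Clipped Boltzmann sampling and smoothed Thompson sampling with a clipped logistic allocation function, as used in \cite{ZCTM}, are of this type. Take $\psi$ to contain the Gram and reward terms of the algorithm's regression. Both policies are smooth in these terms wherever the Gram matrix is positive definite. It therefore suffices that the features are bounded, the rewards have bounded $\|\cdot\|_4$ norm, and the population Gram matrices are at least $cI$.

Except for variance estimation, we need only the following weaker condition.

\begin{assumption}[Local linearity]\label{as:lin}
There are deterministic policies $\pi_k^*$ and deterministic functions $\dot\pi_k$, with $\hat\pi_k,\pi^*_k\ge\pi_{\min}>0$, $|\dot\pi_k|\le C$ and $\sum_a\dot\pi_k(x,a)=0$, such that
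\[
\|\hat\pi_k-\pi_k^*-\dot\pi_k^\top\delta_k\|_\infty\le C|\delta_k|^2+r_k,\qquad
\delta_k=\sum_{j<k}w_{kj}(\psi_j-\E^*\psi_j),
\]
where $r_k\ge0$ and $\sum_kr_k^2\Pto0$.
\end{assumption}

Assumption \ref{as:smooth} implies Assumption \ref{as:lin}, with the policies \eqref{eq:pop}, $\dot\pi_k=\partial_\beta\Pi_k(\cdot\,;\beta_k^*)$ and $r_k=0$. This follows from Taylor's theorem inside the ball and from boundedness outside it. Under Assumption \ref{as:lin}, $\E^*$ and $\theta^*$ refer to the policies $\pi_k^*$ given there. None of these assumptions requires $\delta_k$ to be small. The terms of $\delta_k$ are collected adaptively and are not centered under the actual law of the trial.

\subsection{A deterministic characterization}

Let $s_k=\dot\pi_k(X_k,A_k)/\pi_k^*(X_k,A_k)$. A \emph{family} $g=(g_i)$ of functions of a history defines the statistic $\sum_ig_i(H_i)$. For $k=N,\dots,1$ set
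\begin{equation}\label{eq:back}
\Lambda_k=\sum_{l>k}w_{lk}b_l,\qquad
b_k=\Cov^*\Big(s_k,\ g_{i_k}+\sum_{j\in i_k,\,j\ge k}\Lambda_j^\top\psi_j\Big),
\end{equation}
and then
\begin{equation}\label{eq:sigma}
f_i=g_i+\sum_{j\in i}\Lambda_j^\top\psi_j,\qquad \sigma^2(g)=\sum_i\Var^*(f_i).
\end{equation}
The function $f_i$ adds to individual $i$'s own contribution their first-order effect through all later updates. Each coordinate of $\hat\beta_k$ is a statistic of this type, with terms $\sum_{j\in i}w_{kj}\psi_j$. Let $v_k$ be the sum of $\sigma^2$ over these $d$ coordinates, and put $V=\sum_kv_k^2$.

\begin{theorem}[Characterization]\label{thm:char}
Under Assumptions \ref{as:pool} and \ref{as:lin}, the following are equivalent: (a) the algorithm is $\ell^4$-replicable; (b) $V\to0$; (c) $\sum_k\|\hat\pi_k-\pi_k^*\|_\infty^4\Pto0$.
\end{theorem}

\subsection{Choosing when to start learning}

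For decisions $l,j$ of one individual, let $J_{jl}=\E^*[\psi_js_l^\top]$. This is the derivative of the mean of $\psi_j$ with respect to the summary used at decision $l$. It vanishes if $l>j$.

\begin{mydef}[Gain]
The trial has \emph{gain at most $\lambda$} if there are a matrix $B$ with $|B|\le C$ and numbers $\lambda_{jl}\in[0,C]$ such that, for all $z\in\mathbb R^d$,
\[
\|\dot\pi_k^\top z\|_\infty\le C|Bz|,\qquad |BJ_{jl}z|\le\lambda_{jl}|Bz|,
\]
and $\lambda_l=\sum_{j\in i_l}\lambda_{jl}$ satisfies $\sum_{l=j+1}^k\lambda_l\le\lambda(k-j)+Cm$ for all $0\le j<k\le N$.
\end{mydef}

The matrix $B$ selects the part of the summary to which the policy responds. Taking $B=I$ shows that some finite constant $\lambda$ always works. The weight condition below holds if the algorithm averages its data, starts after $m$ decisions, and is never more than $Cm$ decisions out of date.

\begin{theorem}[Sufficient initial sample]\label{thm:gain}
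Suppose Assumptions \ref{as:pool} and \ref{as:lin} hold, $|w_{kj}|\le1/\max(m,k-Cm)$, and the gain is at most a constant $\lambda$. Then the algorithm is $\ell^4$-replicable in each of these cases:
\[
\lambda<\tfrac34;\qquad
\lambda=\tfrac34\ \text{ and }\ \frac m{\log n}\to\infty;\qquad
\lambda>\tfrac34\ \text{ and }\ \frac m{n^{(4\lambda-3)/(4\lambda-2)}}\to\infty .
\]
\end{theorem}

The example of Section \ref{sec:example} satisfies these assumptions with gain at most its parameter $\lambda$. Indeed, take $\psi=(AY,A,Y)$ and $B=e_1^\top$, where $e_1$ is the first coordinate vector. Then $s_k=2\lambda A_ke_1$ and $BJ_{jl}=2\lambda\,\E^*[A_jY_jA_l]\,B$, so the $\lambda_l$ alternate between $2\lambda$ and $0$. By Proposition \ref{prop:example}, for every $\lambda>3/4$, no constant multiple of $n^{(4\lambda-3)/(4\lambda-2)}$ is enough for asymptotic normality.

\section{Statistical Analyses after Incremental Recruitment}\label{sec:stat}

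We keep the moment and invertibility conditions of \cite{ZCTM}.

\begin{assumption}[Moments and invertibility]\label{as:mom}
$|\phi|\le C$, $\|y\|_4\le C$ and $\E\hat G\succeq cI$.
\end{assumption}

\subsection{Consistency}

The first result needs neither exploration nor the form \eqref{eq:alg}. Its target $\theta^{(n)}$ is the quantity whose limit is the estimand in \cite{ZCTM}.

\begin{theorem}[Consistency]\label{thm:cons}
Under Assumption \ref{as:mom}, for any calendars and any algorithm that is replicable on average, $\hat\theta-\theta^{(n)}\Pto0$, where $\theta^{(n)}=(\E\hat G)^{-1}n^{-1}\sum_i\E y(H_i)$.
\end{theorem}

\subsection{Asymptotic normality}

Fix a unit vector $\nu$. Let $g=\nu^\top\bar G^{-1}(y-G\theta^*)$, and let $\sigma^2$ be given by \eqref{eq:back}--\eqref{eq:sigma} with $g_i=g$ for all $i$.

\begin{theorem}[Asymptotic normality]\label{thm:normal}
Suppose Assumptions \ref{as:pool}, \ref{as:lin} and \ref{as:mom} hold and the algorithm is $\ell^4$-replicable. For any calendars, if $\liminf\sigma^2/n>0$, then
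\[
\frac{n\,\nu^\top(\hat\theta-\theta^*)}{\sigma}\Dto\mathcal N(0,1).
\]
If instead $\sigma^2/n\to0$, then $\sqrt n\,\nu^\top(\hat\theta-\theta^*)\Pto0$. In all cases $\sigma^2\ge c\sum_i\Var^*g(H_i)$.
\end{theorem}

The last inequality shows that the first case applies whenever the ordinary sandwich variance is nondegenerate. Appendix \ref{app:source} recovers the normality theorem of \cite{ZCTM} as the case $m=n$.

The ratio $\sigma^2/n$ may diverge. In Section \ref{sec:example}, take $1/2<\lambda<3/4$, $m\to\infty$ and $m=o(n)$, and consider the slope in the regression of $Y$ on $(1,A)$. The recursion gives
$f_i=\frac12\sum_tA_{i,t}Y_{i,t}\prod_{j=\max(i,\mu)}^{n-1}(1+\lambda/j)$.
The slope is thus asymptotically normal with a standard error of order $n^{-1/2}(n/m)^{\lambda-1/2}$.

\subsection{Variance estimation and a single-trial check}

Each individual faces different policies, so we estimate the moments in \eqref{eq:back} by reweighting the whole sample. Given a cut-off $K\le N$ and an individual $i$, give the observed history $H_{i'}$ a probability proportional to
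\begin{equation}\label{eq:omega}
\omega_{ii'}=\prod_{t:\,k(i,t)\le K}
\frac{\hat\pi_{k(i,t)}(X_{i',t},A_{i',t})}{\hat\pi_{k(i',t)}(X_{i',t},A_{i',t})},\qquad i'=1,\dots,n .
\end{equation}
Regard $s_k$ and $\psi_j$ as functions of a history. Run \eqref{eq:back}--\eqref{eq:sigma} with $b_k=0$ for $k>K$, using this distribution for the covariances of individual $i$, and using $\hat s_k=\partial_\beta\Pi_k(\cdot\,;\hat\beta_k)/\hat\pi_k$ in place of $s_k$. Set $\hat s_k=0$ where the derivative does not exist. Call the result $\hat\sigma^2(\cdot)$.

Let $\hat\sigma^2=\hat\sigma^2(\hat g)$, with $\hat g=\nu^\top\hat G^{-1}(y-G\hat\theta)$ and cut-off $N$. Define $\hat v_k$ in the same way as $v_k$, with cut-off $k-1$, and put $\hat V=\sum_k\hat v_k^2$. All of these can be computed from one trial.

\begin{theorem}[Inference from one trial]\label{thm:var}
Suppose Assumptions \ref{as:pool}, \ref{as:smooth} and \ref{as:mom} hold and $\liminf\sigma^2/n>0$.
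\begin{enumerate}
\item[(a)] If the algorithm is $\ell^4$-replicable, then $\hat\sigma/\sigma\Pto1$. Hence the interval $I=[\nu^\top\hat\theta\pm z_{1-\alpha/2}\,\hat\sigma/n]$, with $z_{1-\alpha/2}$ the normal quantile, covers $\nu^\top\theta^*$ with probability tending to $1-\alpha$.
\item[(b)] The algorithm is $\ell^4$-replicable if and only if $\hat V\Pto0$.
\item[(c)] Without any replicability assumption, for every deterministic $\eta_n\to0$,
\[
\limsup_n\PP\big(\hat V\le\eta_n\ \text{and}\ \nu^\top\theta^*\notin I\big)\le\alpha .
\]
\end{enumerate}
\end{theorem}

See Appendix \ref{app:main} for the proofs of the results in Sections \ref{sec:rep} and \ref{sec:stat}.

\section{Discussion and Open Questions}

Under incremental recruitment, replicability still gives consistency, but a guarantee of normality requires the rate $n^{1/4}$. This sharpness is a worst-case statement: particular estimands may remain normal beyond the threshold. Our results are asymptotic, keep $T$ fixed and do not track how the constants depend on $T$. Three questions remain.

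\medskip\noindent\textbf{The critical gain.} Is $m\gg\log n$ necessary when $\lambda=3/4$? We prove only that it is sufficient.

\medskip\noindent\textbf{Adaptive calendars.} Can the calendar depend on accrued outcomes, for example when recruitment slows after poor interim results?

\medskip\noindent\textbf{Calibration.} How small must $\hat V$ be for accurate coverage at realistic sample sizes? We have not studied this numerically.

\appendix

\section{Proofs for Section \ref{sec:example} (An Example of Non-Normality)}\label{app:example}

Both appendices use the martingale central limit theorem \cite[Theorem 3.2 and Corollary 3.1]{HH} in the following form. Suppose a martingale difference array has $\sum_k\E D_k^4\to0$, and either $\sum_kD_k^2$ or the sum of the conditional variances tends in probability to a constant $v$. Then $\sum_kD_k\Dto\mathcal N(0,v)$.

\begin{proof}[Proof of Proposition \ref{prop:example}]
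The notation introduced in this proof is local to it. Let $S_i\in\mathbb R^3$ be the sum of $(AY,A,Y)$ over the decisions of the first $i$ individuals. Given the earlier individuals, $A_{i,1}$ and $A_{i,2}$ are i.i.d.\ with some mean $a_i$, and $a_i=0$ for $i\le\mu$. The increment
\[
S_i-S_{i-1}=\big(A_{i,1}\epsilon_{i,1}+A_{i,1}+A_{i,2}\epsilon_{i,2},\ \ A_{i,1}+A_{i,2},\ \ \epsilon_{i,1}+\epsilon_{i,2}+A_{i,1}A_{i,2}\big)
\]
has conditional mean $(a_i,2a_i,a_i^2)$. Let $M_i$ be the martingale part of $S_i$. With $\beta=S_i/(2i)$ we have $D=2(\beta_1-\beta_2\beta_3)/(1-\beta_2^2)$ whenever $|\beta_2|<1$. So for $i\ge\mu$,
\begin{equation}\label{eq:a}
a_{i+1}=(1-2\pi_{\min})\tanh(\varsigma D/2)=\lambda S_{i,1}/i+O(|S_i/i|^2).
\end{equation}
The error bound holds everywhere, because $a_{i+1}$ is bounded.

\emph{Step 1: Scales.} Let $p_i=\prod_{\mu\le j<i}(1+\lambda/j)$. For $i\ge\mu$ we have $p_i=(i/\mu)^\lambda(1+O(1/\mu))$, and we put $\rho_i=\sqrt\mu\,p_i/i$. This sequence is monotone, and nondecreasing if $\lambda\ge1$. Its endpoints satisfy $\rho_\mu^2=1/\mu$ and $\rho_n^2\sim\kappa/\sqrt n$. Since $\mu$ grows as a positive power of $n$, $\max_i\rho_i\le n^{-c}$ for large $n$. Summing over $\mu\le i<n$ and using $\lambda>3/4$,
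\begin{equation}\label{eq:rho}
\sum\rho_i/i\to0,\qquad \sum\rho_i^2\sim\frac{\kappa\sqrt n}{2\lambda-1},\qquad \sum\rho_i^4=O(1).
\end{equation}
Also $(j+1)\rho_{j+1}-j\rho_j=\lambda\rho_j$, so $\lambda\sum_{\mu\le j<i}\rho_j\le i\rho_i$.

\emph{Step 2: Linearization.} Let $U_i=\mu^{-1/2}\sum_{j\le i}(M_{j,1}-M_{j-1,1})/p_j$. Solving the recursion for $S_{i,1}$ given by \eqref{eq:a},
\begin{equation}\label{eq:S}
\frac{S_{i,1}}{i\rho_i}=U_i+O\Big(\sum_{\mu\le j<i}\frac{|S_j/j|^2}{j\rho_j}\Big),\qquad i\ge\mu .
\end{equation}
By Doob's inequality, $R=\max_i|U_i|+\max_{i\ge\mu}|M_i|/(i\rho_i)$ is $O_P(1)$. For the second term, the block $2^r\mu\le i<2^{r+1}\mu$ contributes at most $C2^{r(1-2\lambda)}$ to the second moment, which is summable.

Fix $R_0$ and let $L=6R_0+7$. We claim that for large $n$, on $\{R\le R_0\}$, $|S_i|\le Li\rho_i$ for all $i\ge\mu$. Suppose this holds for $\mu\le j<i$. By \eqref{eq:rho} and \eqref{eq:S}, $|S_{j,1}|\le(R_0+1)j\rho_j$ for $\mu\le j\le i$. By \eqref{eq:a}, $|a_{j+1}|\le\lambda(R_0+2)\rho_j$ for $\mu\le j<i$, so $\sum_{j\le i}|a_j|\le(R_0+2)i\rho_i$. Hence $|S_{i,2}|\le(3R_0+4)i\rho_i$ and $|S_{i,3}|\le(2R_0+2)i\rho_i$, which completes the induction. It follows that
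\begin{equation}\label{eq:aU}
\max_{\mu\le i<n}|a_{i+1}/\rho_i-\lambda U_i|\Pto0 .
\end{equation}
Individual $i$'s policy is at distance $|a_i|/2$ from the fair coin. The replicability claims now follow from Step 1.

\emph{Step 3: The limit.} For fixed $\varepsilon>0$, Doob's inequality and $n/\mu\to\infty$ give $\max_{i\ge\varepsilon n}|U_i-U_n|\Pto0$. The indices $i<\varepsilon n$ carry a fraction $\varepsilon^{2\lambda-1}+o(1)$ of $\sum\rho_i^2$. Therefore \eqref{eq:rho} and \eqref{eq:aU} give
\[
2\sqrt n\,\hat\theta=\frac{M_{n,3}+\sum_ia_i^2}{\sqrt n}=\frac{M_{n,3}}{\sqrt n}+\frac{\kappa\lambda^2}{2\lambda-1}U_n^2+o_P(1).
\]
The increments of $M_{i,1}$ and $M_{i,3}$ are bounded. Their conditional variances are $3-a_i^2$ and $3-a_i^4$, and their conditional covariance is $O(|a_i|)$. Moreover $\max_i|a_i|\Pto0$ and $\mu^{-1}\sum_{j\le n}p_j^{-2}\to2\lambda/(2\lambda-1)$. By Cauchy--Schwarz, the summed conditional covariance of $M_{n,3}/\sqrt n$ and $U_n$ is $O(\max_i|a_i|)$. The martingale central limit theorem, applied to linear combinations, gives
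$(M_{n,3}/\sqrt n,U_n)\Dto(\sqrt3\,Z_1,\sqrt{6\lambda/(2\lambda-1)}\,Z_2)$. This proves the proposition.
\end{proof}

\section{Proofs for Sections \ref{sec:rep} and \ref{sec:stat}}\label{app:main}

\subsection{Notation}

Assumptions \ref{as:pool} and \ref{as:lin} are in force except in Appendices \ref{app:cons} and \ref{app:source}. Put $\xi_j=\psi_j-\E^*\psi_j$, $z_k=(\hat\pi_k/\pi_k^*)(X_k,A_k)-1$ and $V_K=\sum_{k\le K}v_k^2$. Note that $\sum_kq_k^2\le2/m$. Since policies are bounded,
\begin{equation}\label{eq:z}
\|\hat\pi_k-\pi_k^*\|_\infty^2+z_k^2+|z_k-s_k^\top\delta_k|\le C(|\delta_k|^2+r_k).
\end{equation}
Let $W_{i,t}$ be the product of $(1+z_k)^{-1}$ over the first $t$ decisions of individual $i$. Then $c\le W_{i,t}\le C$. For a family $g$, write
\[
\|g\|_*^2=\sum_i\Var^*(g_i),\qquad \tau^2(g)=\sigma^2(g)+\sum_i\|g_i\|_4^2 .
\]
For vector-valued families we sum over coordinates.

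We use two standard inequalities. For martingale differences and $p\in\{2,4\}$, Burkholder's inequality \cite[Theorem 2.10]{HH} and Minkowski's inequality give
\begin{equation}\label{eq:burk}
\Big\|\sum_kD_k\Big\|_{L^p}^2\le C\sum_k\|D_k\|_{L^p}^2 .
\end{equation}
Hardy's inequality \cite[Theorem 326]{HLP} says that $x\mapsto(k^{-1}\sum_{l\le k}x_l)_k$ is bounded on $\ell^p$ for $p>1$. In particular its adjoint is bounded on $\ell^2$.

\subsection{Helpful Lemmas}

The martingale in the first lemma is the one used in \cite{ZJM,ZCTM}. The lemma needs only the bound $\hat\pi_k,\pi_k^*\ge\pi_{\min}$.

\begin{lemma}\label{lem:mart}
Fix integers $0\le t(i)\le T$ and functions $h_i,h_i'$ of $H_{i,t(i)}$. Put $Z_i=W_{i,t(i)}h_i-\E^*h_i$, and define $Z_i'$ likewise.
\begin{enumerate}
\item[(a)] $\E Z_i=0$ and $\|\sum_iZ_i\|_{L^p}^2\le C\sum_i\|h_i\|_p^2$ for $p\in\{2,4\}$. If every $\E^*h_i=0$, then $c\|h\|_*^2\le\E(\sum_iZ_i)^2\le C\|h\|_*^2$.
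\item[(b)] For deterministic $a_{ii'}$, we have $\|\sum_{i\ne i'}a_{ii'}Z_iZ'_{i'}\|_{L^4}^2\le C\sum_{i\neq i'}a_{ii'}^2\|h_i\|_4^2\|h'_{i'}\|_4^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h_{i,t}=\E^*[h_i\mid H_{i,t}]$. For $k=k(i,t)$, put
\[
D_k=W_{i,t}h_{i,t}-W_{i,t-1}h_{i,t-1}\quad\text{if }t\le t(i),
\]
and $D_k=0$ otherwise. Then $Z_i=\sum_{k\in i}D_k$.

The action probabilities depend only on observed data. So, given the first $k-1$ triples, the $O_i$ are independent, and each has its conditional law given its own observed history with the actions held fixed. The factor $\pi_k^*/\hat\pi_k$ changes the law of $A_k$ to $\pi_k^*$. Hence the $D_k$ are martingale differences in calendar order. By the same independence, the $D_k$ with $k\notin i$ remain martingale differences after conditioning on $O_i$.

At each fixed action sequence, $|h_{i,t}|$ is bounded by a conditional expectation of $\max_{a_{1:T}}|h_i|$. There are finitely many action sequences. Thus, for $k\in i$, $|h_{i,t}|$ and $|D_k|$ are bounded by a function $F_i$ of $O_i$ with $\|F_i\|_{L^p}\le C\|h_i\|_p$. Now \eqref{eq:burk} gives the first part of (a). The $Z_i$ are uncorrelated, $c\le W\le C$, and $\E[W_{i,t(i)}h_i^2]=\E^*h_i^2$. This gives the second part.

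The sum in (b) equals $\sum_kD_kN_k$ plus a symmetric term, where $N_k=\sum_{l<k,\,l\notin i_k}a_{i_ki_l}D_l'$. Apply \eqref{eq:burk} to $N_k$ conditionally on $O_{i_k}$. The bounds $F'_{i'}$ with $i'\ne i_k$ are independent of $O_{i_k}$, so
\[
\|D_kN_k\|_{L^4}^2\le\|F_{i_k}N_k\|_{L^4}^2\le C\|h_{i_k}\|_4^2\sum_{i'\ne i_k}a_{i_ki'}^2\|h'_{i'}\|_4^2 .
\]
The $D_kN_k$ are martingale differences, and a second use of \eqref{eq:burk} proves (b).
\end{proof}

We next write \eqref{eq:back} in operator form. For a sequence $e=(e_k)$ in $\mathbb R^d$ and a family $h$, define
\[
\Lambda_j(e)=\sum_kw_{kj}e_k,\qquad(\cL e)_i=\sum_{j\in i}\Lambda_j(e)^\top\psi_j,\qquad(\cB h)_k=\Cov^*(s_k,h_{i_k}).
\]
Thus $\cL e$ is the family of the statistic $\sum_ke_k^\top\hat\beta_k$. Under $\E^*$, $s_k$ has mean zero given the individual's earlier triples. So \eqref{eq:back}--\eqref{eq:sigma} say that $b=\cB f$ and $f=g+\cL\cB f$.

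Say that a family is \emph{observed by $K$} if it depends only on the first $K$ triples of the calendar. If $h$ is observed by $K$, then $(\cB h)_k=0$ for $k>K$, and $\cL\cB h$ is observed by $K-1$. Hence $\cL\cB$ is nilpotent, and
\[
f=\cR g,\qquad \cR=(I-\cL\cB)^{-1}=I+\cR\cL\cB,\qquad \sigma(g)=\|\cR g\|_* .
\]
In particular $\sigma$ is a seminorm, and $\cR g$ is observed by $K$ whenever $g$ is. Identify $\hat\beta_k$ with its family, and let
\[
\Phi_k=\cR\hat\beta_k,\qquad \Omega_k=\sum_i\Cov^*(\Phi_{k,i}),\qquad p_k=\sup_{x,a}\dot\pi_k(x,a)^\top\Omega_k\dot\pi_k(x,a).
\]
Then $v_k=\operatorname{tr}\Omega_k$ and $p_k\le Cv_k$. The identity for $\cR$ gives
\begin{equation}\label{eq:fwd}
\Phi_k=\hat\beta_k+\sum_{l<k}\sum_{j\in i_l}w_{kj}J_{jl}\Phi_l .
\end{equation}
Assumption \ref{as:pool} also gives $\sum_i\|\hat\beta_{k,i}\|_4^2\le Ckq_k^2\le Cq_k$.

\begin{lemma}\label{lem:det}
\begin{enumerate}
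\item[(a)] $\sum_j|\Lambda_j(e)|^2+m\max_j|\Lambda_j(e)|^2\le C\sum_k|e_k|^2$, and $\sigma(\cL e)\le\sum_k|e_k|\sqrt{v_k}$.
\item[(b)] For every family $g$, we have $\sum_k|b_k|^2\le C\sigma^2(g)$, $\sum_i\|f_i\|_4^2\le C\tau^2(g)$, $\|f_i\|_4\le\|g_i\|_4+C\sigma(g)/\sqrt m$ and $\|g\|_*\le C\sigma(g)$.
\item[(c)] $V_K\le C(1/m+\sum_{k<K}p_k^2)\le C(1/m+V_{K-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in (a) follows from the adjoint Hardy inequality and from Cauchy--Schwarz with $\sum q_k^2\le2/m$. The second follows from the triangle inequality and $\sigma^2(e_k^\top\hat\beta_k)=e_k^\top\Omega_ke_k$.

Since $s_k$ is bounded, $|b_k|^2\le C\Var^*(f_{i_k})$. The rest of (b) follows from (a) and $f-g=\cL b$.

Each row of $J_{jl}$ has the form $\E^*[\psi s_l^\top]$ with $\E^*|\psi|\le C$, and $s_l^\top\Omega_ls_l\le Cp_l$. Hence $\|J_{jl}\Phi_l\|_*\le C\sqrt{p_l}$, and \eqref{eq:fwd} gives $\sqrt{v_k}\le C\sqrt{q_k}+Cq_k\sum_{l<k}\sqrt{p_l}$. Hardy's inequality in $\ell^4$ gives (c).
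\end{proof}

The next lemma is the main step. It bounds the linearization error of a statistic relative to that statistic's own scale $\tau$. No bound on the amplification by feedback is needed. Define
\[
\cE_K^2=\frac1m+\sum_{k\le K}\big(|\delta_k|^4+r_k^2+q_k^2|\xi_k|^4\big).
\]

\begin{lemma}[Linearization]\label{lem:lin}
Let $g$ be observed by $K$. Put $W_i=\prod_{k\in i,\,k\le K}(1+z_k)^{-1}$, $\bar f_i=f_i-\E^*f_i$ and $M(g)=\sum_iW_i\bar f_i$. There is a random variable $\Xi\ge0$ with $\|\Xi\|_{L^4}\le C\tau(g)$ such that
\[
\Big|\sum_i(g_i-\E^*g_i)-M(g)\Big|\le\cE_K\,\Xi\quad\text{almost surely.}
\]
\end{lemma}

\begin{proof}
Write $\tau=\tau(g)$. All decision indices below are at most $K$. Since $f=g+\cL b$, the difference to be bounded equals
\begin{equation}\label{eq:diff}
\sum_iW_i\bar f_i\,(W_i^{-1}-1)-\sum_kb_k^\top\delta_k .
\end{equation}
Remove each individual's own data from the summary by setting $\delta_k^-=\sum_{j\notin i_k}w_{kj}\xi_j$. Then $|\delta_k-\delta_k^-|\le C\sum_{j\in i_k}q_j|\xi_j|$, so $\sum_k|\delta_k-\delta_k^-|^2\le C\cE_K^2$. Expanding the product $W_i^{-1}$ and using \eqref{eq:z},
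\[
W_i^{-1}-1=\sum_{k\in i}s_k^\top\delta_k^-+R_i,\qquad \sum_iR_i^2+\sum_i(1-W_i)^4\le C\cE_K^2 .
\]
Put $U_k=W_{i_k}\bar f_{i_k}s_k-b_k$ and $\Gamma_j=\sum_{k\notin i_j}w_{kj}U_k$. Then $\sum_kU_k^\top\delta_k^-=\sum_j\xi_j^\top\Gamma_j$, and \eqref{eq:diff} equals
\[
\underbrace{\sum_iW_i\bar f_iR_i-\sum_kb_k^\top(\delta_k-\delta_k^-)}_{(i)}
+\underbrace{\sum_jW_{i_j}\xi_j^\top\Gamma_j}_{(ii)}
+\underbrace{\sum_j(1-W_{i_j})\xi_j^\top\Gamma_j}_{(iii)} .
\]
Because $b_k=\E^*[\bar f_{i_k}s_k]$ and $\E^*\xi_j=0$, the coordinates of $U_k$ and of $W_{i_j}\xi_j$ have the form treated in Lemma \ref{lem:mart}.

\emph{Term (i).} By Cauchy--Schwarz it is at most $C\cE_K(\sum_i\bar f_i^2+\sum_k|b_k|^2)^{1/2}$ in absolute value. The last factor has $L^4$ norm at most $C\tau$, by Lemma \ref{lem:det}(b).

\emph{Term (ii).} Split it by $t_j$, $t_k$ and coordinate into at most $T^2d$ sums, and apply Lemma \ref{lem:mart}(b). Its squared $L^4$ norm is at most $C\sum_kkq_k^2\|f_{i_k}\|_4^2\le C\tau^2/m$. This suffices because $\cE_K\ge m^{-1/2}$.

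\emph{Term (iii).} Its absolute value is at most
\[
\Big(\sum_jq_j|\xi_j|^2(1-W_{i_j})^2\Big)^{1/2}\Big(\sum_j|\Gamma_j|^2/q_j\Big)^{1/2}.
\]
The first factor is at most $C\cE_K$, since $q|\xi|^2(1-W)^2\le q^2|\xi|^4+(1-W)^4$. By Lemma \ref{lem:mart}(a), the squared $L^4$ norm of the second factor is at most
\[
C\sum_jq_j^{-1}\sum_{k>j}q_k^2\|f_{i_k}\|_4^2\le C\sum_k\|f_{i_k}\|_4^2\le C\tau^2,
\]
where we used $\sum_{j<k}q_j^{-1}\le q_k^{-2}$.
\end{proof}

Let $L_k=M(\hat\beta_k)$, computed coordinatewise with cut-off $k-1$.

\begin{lemma}\label{lem:close}
Let $K=K_n$ be deterministic with $V_K\to0$, and put $\eta=V_K+1/m$. Then
\[
\cE_K\Pto0,\qquad\sum_{k\le K}|\delta_k|^4=O_P(\eta),\qquad\sum_{k\le K}|\delta_k-L_k|^4=o_P(\eta).
\]
\end{lemma}

\begin{proof}
By the three preceding lemmas, $|\delta_k-L_k|\le\cE_{k-1}\Xi_k$, where $\E|L_k|^4+\E\,\Xi_k^4\le C(v_k+q_k)^2$. So $Q=\sum_{k\le K}(|L_k|^4+\Xi_k^4)$ is $O_P(\eta)$. Also $\zeta=1/m+\sum_k(r_k^2+q_k^2|\xi_k|^4)$ is $o_P(1)$.

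Work on the event $\{Q\le1/16,\ \zeta\le1/2\}$, whose probability tends to one. There $\cE_0\le1$. If $k\le K$ and $\cE_{k-1}\le1$, then $|\delta_l|\le|L_l|+\Xi_l$ for all $l\le k$. Hence $\sum_{l\le k}|\delta_l|^4\le8Q$ and $\cE_k^2\le8Q+\zeta\le1$. By induction these bounds hold at $k=K$. Finally, $\sum_{k\le K}|\delta_k-L_k|^4\le\cE_K^4Q=o_P(\eta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:char} (Characterization)}

Lemma \ref{lem:close} and \eqref{eq:z} show that (b) implies (c). The triangle inequality shows that (c) implies (a).

Suppose (a) holds and, along a subsequence, $V$ stays bounded away from zero. By Lemma \ref{lem:det}(c), so does $\sum_kp_k^2$. Choose a deterministic $\eta\to0$ so slowly that $1/m$, $\sum_kr_k^2$ and $\sum_k\|\hat\pi_k-\tilde\pi_k\|_\infty^4$ are all $o_P(\eta)$. Let $K$ be the first index with $\Delta:=\sum_{k\le K}p_k^2>\eta$. Lemma \ref{lem:det}(c) gives $V_K\le C\eta$, so Lemma \ref{lem:close} applies to both runs up to $K$.

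Choose $(x_k,a_k)$ so that $u_k=\dot\pi_k(x_k,a_k)$ satisfies $u_k^\top\Omega_ku_k\ge p_k/2$. Let $Z_k=u_k^\top(L_k-\tilde L_k)$, where $\tilde L_k$ comes from the second run. By Assumption \ref{as:lin}, $Z_k$ differs from $(\hat\pi_k-\tilde\pi_k)(x_k,a_k)$ by at most $C(|\delta_k-L_k|+|\delta_k|^2+r_k)$ plus the same quantity for the second run. Hence $\sum_{k\le K}Z_k^4=o_P(\eta)$. By Cauchy--Schwarz,
\[
Q:=\sum_{k\le K}p_kZ_k^2=o_P(\Delta).
\]
On the other hand, Lemmas \ref{lem:mart}(a) and \ref{lem:det}(b) give $\E Z_k^2\ge cp_k$ and $\|Z_k\|_{L^4}^2\le C(p_k+q_k)$. So $\E Q\ge c\Delta$ and $\|Q\|_{L^2}\le C(\Delta+\sqrt{\Delta/m})\le C\Delta$. The Paley--Zygmund inequality gives $\PP(Q\ge\E Q/2)\ge(\E Q)^2/(4\E Q^2)\ge c$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:gain} (Sufficient Initial Sample)}

We may increase $\lambda$ so that $\lambda>1/2$. Put $u_k=\max(m,k-Cm)$, $x_k=\|B\Phi_k\|_*$ and $y_k=\sum_{l\le k}\lambda_lx_l$. Then $p_k\le Cx_k^2$, and \eqref{eq:fwd} gives
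\[
x_k\le C\sqrt{q_k}+y_{k-1}/u_k,\qquad y_k\le(1+\lambda_k/u_k)y_{k-1}+C\sqrt{q_k}.
\]
Since $1/u_l$ is nonincreasing and at most $1/m$, summation by parts gives $\sum_{l=j+1}^k(\lambda_l-\lambda)/u_l\le C$. Also $1/u_l\le q_l+Cmq_l^2$, so $\sum_{l=j+1}^k1/u_l\le\log(q_j/q_k)+C$. Therefore $\prod_{l=j+1}^k(1+\lambda_l/u_l)\le C(q_j/q_k)^\lambda$, and
\[
y_k\le Cq_k^{-\lambda}\sum_{j\le k}q_j^{\lambda+1/2}\le Cq_k^{-\lambda}m^{1/2-\lambda},\qquad x_k\le Cq_k^{1-\lambda}m^{1/2-\lambda}.
\]
By Lemma \ref{lem:det}(c), $V\le C/m+Cm^{2-4\lambda}\sum_kq_k^{4-4\lambda}$. In the three cases of the theorem this is at most $C/m$, $C(1+\log(N/m))/m$ and $CN^{4\lambda-3}/m^{4\lambda-2}$ respectively. Each tends to zero, and Theorem \ref{thm:char} applies. \qed

\subsection{Proof of Theorem \ref{thm:cons} (Consistency)}\label{app:cons}

Let $\bar\pi_k=\E\hat\pi_k$. Bounded convergence and Jensen's inequality, used as in \cite{ZCTM}, give $\varepsilon:=N^{-1}\sum_k\E\|\hat\pi_k-\bar\pi_k\|_\infty\to0$.

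Generate each action by applying its inverse distribution function to a fresh uniform variable. Run a second trial with the same $O_i$, the same uniforms and the policies $\bar\pi_k$. Its histories $\bar H_i$ are independent. If an individual's two histories agree before decision $k$, then the actions at $k$ differ with conditional probability at most $C\|\hat\pi_k-\bar\pi_k\|_\infty$. So $n^{-1}\sum_i\PP(H_i\ne\bar H_i)\le C\varepsilon$.

For any coordinate $h$ of $G$ or $y$, Cauchy--Schwarz gives $n^{-1}\sum_i\E|h(H_i)-h(\bar H_i)|\le C\sqrt\varepsilon$. Therefore
\[
\E\Big|\frac1n\sum_i\{h(H_i)-\E h(H_i)\}\Big|\le C\sqrt\varepsilon+Cn^{-1/2}\to0 .
\]
Since $\E\hat G\succeq cI$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:normal} (Asymptotic Normality)}

We have $\E^*G(H_i)=\E[W_{i,T}G(H_i)]\succeq c\,\E G(H_i)$. So $\bar G\succeq cI$, $|\theta^*|\le C$ and $\|g\|_4\le C$. The lower bound on $\sigma^2$ is in Lemma \ref{lem:det}(b). By Theorem \ref{thm:char} and Lemma \ref{lem:close}, $V\to0$ and $\cE_N\Pto0$.

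\emph{Expansion.} Let $h_i=h$ for all $i$, with $\|h\|_4\le C$. The identity $\cR=I+\cR\cL\cB$, Lemma \ref{lem:det}(a) and H\"older's inequality give
\begin{equation}\label{eq:34}
\sigma(h)\le C\sqrt n+C\sum_k\sqrt{v_k}\le C\sqrt n+CN^{3/4}V^{1/4}=o(n^{3/4}).
\end{equation}
By Lemmas \ref{lem:mart}(a) and \ref{lem:lin}, $\sum_i\{h(H_i)-\E^*h(H_i)\}=O_P(\tau(h))=o_P(n^{3/4})$. In particular, $\hat G-\bar G$ and $\hat\theta-\theta^*$ are $o_P(n^{-1/4})$. Since $\sum_i\E^*(y-G\theta^*)(H_i)=0$,
\begin{align*}
n\,\nu^\top(\hat\theta-\theta^*)
&=\sum_ig(H_i)+\nu^\top(\hat G^{-1}-\bar G^{-1})\sum_i(y-G\theta^*)(H_i)\\
&=M(g)+o_P(\sigma+\sqrt n),
\end{align*}
where Lemma \ref{lem:lin} is used with $K=N$. As $\E M(g)^2\le C\sigma^2$, this settles the case $\sigma^2/n\to0$.

\emph{Normality.} Now suppose $\sigma^2\ge cn$. Lemma \ref{lem:det}(b) gives $\sum_i\|f_i\|_4^2\le C\sigma^2$ and $\max_i\|f_i\|_4=o(\sigma)$. Hence $\sum_i\|f_i\|_4^4=o(\sigma^4)$. Write $M(g)=\sum_kD_k$ as in the proof of Lemma \ref{lem:mart}, with $h_i=\bar f_i$. Then $\sum_k\E D_k^4=o(\sigma^4)$.

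Let $Q_i=\sum_t(h_{i,t}-h_{i,t-1})^2$. We have $\E^*Q_i=\Var^*(f_i)$ and $\|Q_i\|_2\le C\|f_i\|_4^2$. By Lemma \ref{lem:mart}(a), $\sum_iW_{i,T}Q_i=\sigma^2+o_P(\sigma^2)$. Moreover,
\[
\Big|\sum_kD_k^2-\sum_iW_{i,T}Q_i\Big|\le C\max_k|z_k|\sum_iF_i^2=o_P(\sigma^2),
\]
because $\max_k|z_k|\Pto0$ and $\sum_i\E F_i^2\le C\sigma^2$. The martingale central limit theorem gives $M(g)/\sigma\Dto\mathcal N(0,1)$. \qed

\subsection{Proof of Theorem \ref{thm:var} (Inference from One Trial)}

Let $\Psi$ stack all coordinates of $\psi^{(1)},\dots,\psi^{(T)},G,y$. For a family $h_i=\gamma_i^\top\Psi$, put $[\gamma]^2=\sum_i|\gamma_i|^2+m\max_i|\gamma_i|^2$. Starred moments treat any random coefficients as fixed.

\begin{lemma}\label{lem:plug}
Under the assumptions of the theorem, let $K=K_n$ be deterministic with $V_K\to0$. Then
\[
|\hat\sigma^2(h)-\sigma^2(h)|\le o_P(1)\,\{\sigma^2(h)+[\gamma]^2\}.
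\]
The $o_P(1)$ term is common to all cut-offs $K'\le K$ and all families in which each $h_i=\gamma_i^\top\Psi$ uses only coordinates observed by $K'$.
\end{lemma}

\begin{proof}
\emph{Moment errors.} Let $d_i=\sum_{k\in i,\,k\le K}|\delta_k|$. By Lemma \ref{lem:close}, $\sum_id_i^4\Pto0$. So we may assume that every $\hat\beta_k$ with $k\le K$ lies in the ball of Assumption \ref{as:smooth}. Replace the numerator policies in \eqref{eq:omega} by $\pi^*_{k(i,t)}$, and replace $\hat s_k$ by $s_k$. This changes each weight and each score by at most $Cd_i$.

The new weight is $W_{i',t}$ times a fixed bounded function of $H_{i',t}$, where $t$ is the number of factors in \eqref{eq:omega}. That function is the likelihood ratio of the starred laws of $H_{i,t}$ and $H_{i',t}$. By Lemma \ref{lem:mart}(a), the resulting unnormalized weighted averages of $1$ and of the relevant entries of $\Psi$, $\Psi\Psi^\top$, $s_k$ and $s_k\Psi^\top$ estimate individual $i$'s starred moments with mean squared error at most $C/n$. Let $\varepsilon_i'$ be the sum of these boundedly many absolute errors, over all $t\le T$. Then $\sum_i\varepsilon_i'^2=O_P(1)$.

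The weights lie between two positive constants, and $n^{-1}\sum_i|\Psi(H_i)|^2=O_P(1)$. Thus every estimated covariance entry for individual $i$ has error at most $\varepsilon_i=U(d_i+\varepsilon_i')$, for a single $U=O_P(1)$. By Cauchy--Schwarz and $v_k\le V_K^{1/2}$,
\begin{equation}\label{eq:epsv}
\sum_{k\le K}\varepsilon_{i_k}^2v_k\le CU^2\Big\{\Big(\sum_id_i^4\Big)^{1/2}+\sum_i\varepsilon_i'^2\Big\}V_K^{1/2}\Pto0 .
\end{equation}

\emph{Propagation.} Let $\hat b,\hat\Lambda,\hat f$ be the output of the estimated recursion. Put
\[
\varrho^2=[\gamma]^2+\sum_k|\hat b_k|^2,\qquad\varrho_i=|\gamma_i|+\sum_{j\in i}|\hat\Lambda_j| .
\]
Lemma \ref{lem:det}(a) gives $\sum_i\varrho_i^2+m\max_i\varrho_i^2\le C\varrho^2$. Hence $\sum_i\varrho_i^2\varepsilon_i'\le O_P(m^{-1/2})\varrho^2$ and $\sum_i\varrho_i^2\varepsilon_i'^2\le O_P(m^{-1})\varrho^2$. Together with $\max_id_i\Pto0$, this gives
\begin{equation}\label{eq:epsr}
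\sum_i\varrho_i^2(\varepsilon_i+\varepsilon_i^2)\le o_P(1)\,\varrho^2 .
\end{equation}
Let $e=\hat b-\cB\hat f$. Then $|e_k|\le C\varepsilon_{i_k}\varrho_{i_k}$ for $k\le K'$, and $e_k=0$ for $k>K'$. Since $\hat f=h+\cL\cB\hat f+\cL e$, we have $\hat f-\cR h=\cR\cL e$. By Lemma \ref{lem:det}(a) and \eqref{eq:epsv},
\[
\|\hat f-\cR h\|_*\le\sum_k|e_k|\sqrt{v_k}\le o_P(1)\,\varrho .
\]
By \eqref{eq:epsr}, $(\sum_k|\hat b_k|^2)^{1/2}\le C\|\hat f\|_*+o_P(1)\varrho\le C\sigma(h)+o_P(1)\varrho$. So $\varrho\le C\{\sigma(h)+[\gamma]\}$ with probability tending to one. Finally,
\[
\big|\hat\sigma^2(h)-\|\hat f\|_*^2\big|\le C\sum_i\varepsilon_i\varrho_i^2\le o_P(1)\varrho^2 .
\]
None of the $o_P(1)$ terms depends on $h$ or $K'$, and the lemma follows.
\end{proof}

\emph{Part (a).} The coefficients of $\hat g-g$ are $o_P(n^{-1/4})$. Since $\sigma(\cdot)$ is a seminorm, \eqref{eq:34} gives $|\sigma(\hat g)-\sigma|=o_P(\sqrt n)$. Apply Lemma \ref{lem:plug} to $\hat g$, for which $[\gamma]^2=O_P(n)$. This gives $\hat\sigma^2-\sigma^2=o_P(\sigma^2+n)=o_P(\sigma^2)$. Coverage follows from Theorem \ref{thm:normal}.

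\emph{Parts (b) and (c).} The coordinates of $\hat\beta_k$ have $[\gamma]^2\le Cq_k$. So whenever $V_K\to0$, Lemma \ref{lem:plug} gives
\begin{equation}\label{eq:Vhat}
\Big(\sum_{k\le K}\hat v_k^2\Big)^{1/2}=V_K^{1/2}+o_P\big(V_K^{1/2}+m^{-1/2}\big).
\end{equation}
In particular $V\to0$ implies $\hat V\Pto0$.

Suppose instead that $V$ stays bounded away from zero along a subsequence, and let $\eta_n\to0$. Choose $\eta_n'\to0$ with $\eta_n+1/m=o(\eta_n')$. Let $K$ be the first index with $V_K>\eta_n'$. By Lemma \ref{lem:det}(c), $V_K\le C\eta_n'\to0$. Then \eqref{eq:Vhat} gives $\hat V\ge\eta_n'/2>\eta_n$ with probability tending to one along the subsequence.

If $\hat V\Pto0$, then $\PP(\hat V\le\eta_n)\to1$ for some $\eta_n\to0$, so no such subsequence exists. With Theorem \ref{thm:char}, this proves (b). For (c), every subsequence has a further subsequence on which either $V\to0$ or $V$ stays bounded away from zero. In the first case part (a) applies. In the second, $\PP(\hat V\le\eta_n)\to0$. \qed

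\subsection{Simultaneous Recruitment as a Special Case}\label{app:source}

Consider Theorem 5.2 of \cite{ZCTM}. Write $\Delta_t$ for the error of their algorithm statistic after time $t$, and $\psi^{(t)}$ for its influence function, which we take to be a centered function of $H_{i,t}$. As in their proof, we take $\pi_t^*$ to be the policy at the limiting statistic, and we take differentiability to be uniform in $(x,a)$ and $P$, with a bounded derivative. Their Assumption 5 then reads
\[
\Delta_t=\frac1n\sum_iW_{i,T}\,\psi^{(t)}(H_{i,t})+o_P(n^{-1/2})=O_P(n^{-1/2}).
\]
Let $s_{i,u}$ be the policy score at time $u$ in their parametrization. Uniformly in $i$,
\[
W_{i,T}^{-1}-1=\sum_{u=2}^Ts_{i,u}^\top\Delta_{u-1}+o_P(n^{-1/2}).
\]
Multiply by $W_{i,T}\psi^{(t)}$, average over $i$ and use Lemma \ref{lem:mart}(a). This gives
\[
\frac1n\sum_i\psi^{(t)}(H_{i,t})=\Delta_t+\sum_{u=2}^t\E^*[\psi^{(t)}s_{i,u}^\top]\,\Delta_{u-1}+o_P(n^{-1/2}).
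\]
This system is unit triangular with bounded coefficients. So $\Delta_t$ is a bounded linear combination of the unweighted averages of $\psi^{(1)},\dots,\psi^{(t)}$, up to $o_P(n^{-1/2})$.

Place the $\psi^{(t)}$ in separate coordinate blocks, order the decisions by $t$, and take $m=n$ and $w_{kj}=n^{-1}\mathbf 1\{t_j<t_k\}$. Then Assumptions \ref{as:pool} and \ref{as:lin} hold, with $\max_kr_k=o_P(n^{-1/2})$. Also $\sum_k\|\hat\pi_k-\pi_k^*\|_\infty^4=O_P(1/n)$, so the algorithm is $\ell^4$-replicable. Theorem \ref{thm:normal} therefore applies to every contrast $\nu$. The recursion \eqref{eq:back} has only $T$ distinct steps, so $\sigma^2/n$ is bounded, and we recover root-$n$ asymptotic normality.

\end{document}
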